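\documentclass[11pt,leqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\renewcommand{\thecorollary}{\thetheorem\alph{corollary}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{_{\mathrm{o}}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\stat}[2]{\begin{equation}\label{#1}\parbox{0.86\textwidth}{#2}\end{equation}}

\begin{document}

\begin{center}
{\LARGE\bf Sums of squares and fast low rank\\[1mm] approximation of polynomials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\small{\bf Abstract.}
Let $p\in\R[x_1,\ldots,x_n]$ be $d$-homogeneous, with Bombieri norm $\|p\|$ and
with maximum $\max p$ on the unit sphere. We show that for $t\geq\max\{2,d/2\}$,
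\[
\max p+Cd^3\,\frac{\sqrt{\log t}}{t}\,\|p\|-p
\]
is, on the sphere, a sum of squares of polynomials of degree at most $t$.
(Here $C$ is an absolute constant, so $n$ plays no role.)
The same method gives, for fixed $d$, an algorithm that maximizes $p$ up to
$\varepsilon\|p\|$ in time $n^{O(1)}2^{O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})}$.
Earlier bounds had $t^{-1/2}$ as rate and $\varepsilon^{-2}$ as exponent.

It follows that the rank $k$ approximation of Fernandez de la Vega, Kannan,
Karpinski, and Vempala can be found in time subexponential in $k$.
We also show that no rate better than $t^{-3/2}$ holds independently of $n$.
}

\section{Introduction}

A $d$-homogeneous polynomial $p\in\R[x_1,\ldots,x_n]$ is given by a symmetric
$d$-tensor $T$, through $p(x)=T(x,\ldots,x)$. Its {\em Bombieri norm} $\|p\|$ is
the Euclidean norm of $T$. Let $S$ be the unit sphere of $\R^n$, and let $\max p$
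and $\|p\|\op$ be the maxima of $p$ and of $|p|$ on $S$.
Fernandez de la Vega, Kannan, Karpinski, and Vempala \cite{FKKV} proved:
\stat{fkkv}{for each $\varepsilon>0$ there is a linear combination $q$ of at most
$\varepsilon^{-2}$ $d$-th powers of linear functions such that
$\|p-q\|\op\leq\varepsilon\|p\|$.}
Schrijver \cite{Sch} extended this to stronger norms, again with a bound on the rank
that does not involve $n$. As such approximations are meant for computing with $p$,
one wants to know what it costs to find $q$, and to certify that the error is small.

The proof of \eqref{fkkv} is greedy, and each step is an instance of the following problem:
\stat{prob}{given $p$ and $\varepsilon$, find $x\in S$ with
$p(x)\geq\max p-\varepsilon\|p\|$.}
Fix $d\geq3$. A sampling algorithm for \eqref{prob} is given in \cite{FKKV}. One can
also pass to $O(\varepsilon^{-2})$ variables by a singular value decomposition, and
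then search a net. For related algorithms, see Brand\~ao, Christandl, and Yard
\cite{BCY}, Shi and Wu \cite{SW}, and Barak, Kelner, and Steurer \cite{BKS14}.
All running times known to us are exponential in $\varepsilon^{-2}$ or worse, that is,
exponential in the rank of $q$.

Upper bounds on $\max p$ are usually certified by writing $\lambda-p$, on $S$, as a sum
of squares of polynomials of degree at most $t$. The least such $\lambda$ exceeds
$\max p$ by $O(n/t)\|p\|\op$ (Reznick \cite{Rez}), and even by $O(n^2/t^2)\|p\|\op$
(Fang and Fawzi \cite{FF}). These bounds require $t$ to be at least of order $n$.
For smaller $t$, an error $O(\sqrt{(\log n)/t})\|p\|$ was obtained in \cite{BCY}
for Hermitian biquadratic forms. Jeronimo, Wu, and Xu \cite{JWX} obtained the rate
$t^{-1/2}$, free of $n$, for the weaker hierarchy of symmetric extensions,
and showed it to be best possible for that hierarchy.
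Following Barak, Kothari, and Steurer \cite{BKS17}, they also gave an algorithm with
exponent about $\sqrt n/\varepsilon$, the error being measured in a matrix operator norm.
In $\varepsilon^{-2}$ variables this exponent is again $\varepsilon^{-2}$.

In this paper both bounds are improved quadratically, up to a logarithm, and for all degrees:
\stat{main}{sums of squares of degree $2t$ determine $\max p$ up to
$O(d^3t^{-1}\sqrt{\log t})\|p\|$, and for fixed $d$ problem \eqref{prob} can be solved
in time $n^{O(1)}2^{O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})}$.}
These are Theorems \ref{sos} and \ref{alg}. So an approximation of rank $k$ with error
$O(\|p\|/\sqrt k)$ can be found in time $n^{O(1)}2^{O(\sqrt{k\log k})}$.
An exponent $o(1/\varepsilon)$ would give a subexponential algorithm for detecting a
spike in a random tensor. We do not prove that this is impossible; the lower bounds
that we can prove are in Section \ref{lower}.

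We observe the unknown point $x$ with Gaussian noise of variance $\sigma^2$ in each
coordinate. This costs degree $O(\sigma^{-2})$, or $2^{O(\sigma^{-2})}$ guesses.
These steps have known sources: conditioning as in \cite{BRS,Eld}, polynomial kernels
as in \cite{Rez,FF}, and the proof of the dual Sudakov inequality \cite[Section 3.3]{LT}.
Replacing $x$ by its conditional mean would lose a quadratic term, of order $\sigma$.
We keep that term, since a mean and a covariance can be realized exactly on the
sphere. The main point is that the cubic term is only of order
$\sigma^2\sqrt{\log(1/\sigma)}$, whatever $p$ and $n$ are.

From now on all constants in $O(\cdot)$ are absolute, unless stated otherwise. We write
$|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|\op$ for the
operator norm of matrices.

\section{The cubic term}\label{cubic}

Let $p$ be $d$-homogeneous, with $d\geq3$ and $\|p\|=1$. For $a,b,c\in\R^n$, let
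$T(a,b,c)$ be the $(d-3)$-tensor obtained by contracting $T$ with $a,b,c$.
Let $Q_m$ be the Taylor polynomial of degree 2 of $p$ at $m$. With $\delta:=x-m$ we have
\begin{equation}\label{taylor}
p(x)-Q_m(x)=3\binom d3\int_0^1(1-s)^2
\big\langle T(\delta,\delta,\delta),(m+s\delta)^{\otimes(d-3)}\big\rangle\,ds .
\end{equation}
So $|p(x)-Q_m(x)|\leq d^3|T(\delta,\delta,\delta)|$ if $|m|,|x|\leq1$.

Fix an integer $h\geq1$, let $\sigma:=2^{-h}$, and let $\ell$ be the power of 2 with
$h<\ell\leq2h$. For $\alpha\in\{1,\ldots,n\}^{d-3}$, write the $\alpha$-th coordinate of
$T(a,b,c)$ as $\sqrt{\omega_\alpha}\,K_\alpha(a,b,c)$, where $K_\alpha$ is a symmetric
3-tensor of norm 1. Then $\sum_\alpha\omega_\alpha=1$.

Consider one $K=K_\alpha$. Let $M_1,\ldots,M_n$ be the symmetric matrices with
$K(a,b,c)=\sum_ic_i\,a\tp M_ib$. Define
\begin{equation}
R:=\sum_iM_i^2,\qquad A_\tau:=(\tau I+\tau^{-1}R)^{1/2},\qquad
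X_i:=\bigoplus_\tau A_\tau^{-1}M_iA_\tau^{-1},
\end{equation}
where $\tau$ ranges over $1,\frac12,\frac14,\ldots,\sigma$. So $R$ is positive
semidefinite, of trace 1. Put $X(c):=\sum_ic_iX_i$. Let $a^\tau$ be the vector
that has $A_\tau a$ in block $\tau$ and is zero in the other blocks. Then for each $\tau$:
\begin{equation}\label{rep}
K(a,b,c)=\langle a^\tau,X(c)\,b^\tau\rangle
\quad\text{and}\quad
|a^\tau|^2=\tau|a|^2+\tau^{-1}a\tp Ra .
\end{equation}

\begin{lemma}\label{gauss}
If $z$ is a standard Gaussian vector in $\R^n$, then $\E(z\tp Rz)^2\leq3$ and
$\E\tr X(z)^{2\ell}\leq(8\ell)^\ell$.
\end{lemma}

\begin{proof}
First, $\E(z\tp Rz)^2=(\tr R)^2+2\tr R^2\leq3$. Next, let $V:=\sum_iX_i^2$.
As $A_\tau^{-2}\preceq\tau^{-1}I$, block $\tau$ of $V$ is at most
$\tau^{-1}A_\tau^{-1}RA_\tau^{-1}=R(\tau^2I+R)^{-1}$. This matrix has norm at most 1
and trace at most $\tau^{-2}$. Hence $\tr V^\ell\leq\tr V\leq4^{h+1}\leq4^\ell$.
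Now apply the noncommutative Khintchine inequality \cite{Buc}, which states that
$\E\tr X(z)^{2\ell}\leq1\cdot3\cdots(2\ell-1)\tr V^\ell$ for any symmetric
matrices $X_i$.
\end{proof}

For a symmetric $n\times n$ matrix $B$, put $X[B]:=\sum_{i,j}B_{ij}X_iX_j$.
So $X[cc\tp]=X(c)^2$. Restoring the index $\alpha$, define
\begin{equation}
N(B):=\Big(\sum_\alpha\omega_\alpha\big((\tr R_\alpha B)^2+
\ell^{-2}\|X_\alpha[B]\|\op^2\big)\Big)^{1/2}.
\end{equation}
This is a seminorm, and $0\preceq B\preceq B'$ implies $N(B)\leq N(B')$.

\begin{lemma}\label{key}
Let $B=\sum_jb_jb_j\tp$ have trace $r^2\leq4$, and let $J$ be any set of indices. Then each of
\[
\sum_{i,j,k}|T(b_i,b_j,b_k)|^2\quad\text{and}\quad
\sum_k\Big|\sum_{j\in J}T(b_j,b_j,b_k)\Big|^2
\]
is at most $18\,\ell\,r^2(\sigma^2+N(B))^2$.
\end{lemma}

\begin{proof}
We may assume $r>0$. Consider one $K=K_\alpha$, and put $u:=\tr RB$ and
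$v:=\|X[B]\|\op$. As $u\leq r^2$, there is a smallest
$\tau\in\{1,\frac12,\ldots,\sigma\}$ with $\tau\geq\sqrt u/r$. It satisfies
$\tau\leq\max\{\sigma,2\sqrt u/r\}$. Hence
\[
P:=\sum_j|b_j^\tau|^2=\tau r^2+u/\tau\leq\sigma r^2+3r\sqrt u,
\]
and so $P^2\leq18r^2(\sigma^2+u)$. Since $\sum_kX(b_k)^2=X[B]$, \eqref{rep} gives for all $i,j$:
\[
\sum_kK(b_i,b_j,b_k)^2\leq|b_i^\tau|^2\sum_k|X(b_k)b_j^\tau|^2
\leq|b_i^\tau|^2|b_j^\tau|^2v .
\]
Summing over $i,j$ gives $\sum_{i,j,k}K(b_i,b_j,b_k)^2\leq P^2v$. Taking $i=j$ and using
the triangle inequality gives $\sum_k(\sum_{j\in J}K(b_j,b_j,b_k))^2\leq P^2v$.
So both sums in the lemma are at most
$18r^2\sum_\alpha\omega_\alpha(\sigma^2+u_\alpha)v_\alpha$. By Cauchy--Schwarz, this is at
most $18r^2(\sigma^2+N(B))\,\ell N(B)$.
\end{proof}

\section{Rounding a mean and a covariance}

Let $m\in\R^n$, and let $\Gamma$ be positive semidefinite with $|m|^2+\tr\Gamma=1$.
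We define a probability measure $\mu_{m,\Gamma}$ on $S$. If $\Gamma=0$, it is the point
mass at $m$. Otherwise, let $r:=\sqrt{\tr\Gamma}$, and write $\Gamma=\sum_jb_jb_j\tp$
with pairwise orthogonal $b_j$ (chosen measurably in $\Gamma$). Take independent
uniform signs $e_j$, and put $\xi:=\sum_je_jb_j$. Then $|\xi|=r$. So the equation
$|m+s\xi|=1$ reads
\begin{equation}
r^2s^2+2\langle m,\xi\rangle s-r^2=0 .
\end{equation}
Its roots have product $-1$. Given $\xi$, choose one of the roots $s$ at random, in such a
way that $\E s=0$. Then $\E s^2=1$. Let $\mu_{m,\Gamma}$ be the distribution of $m+s\xi$.
It has mean $m$ and covariance $\Gamma$, and it does not depend on $p$.

\begin{lemma}\label{round}
$\displaystyle\int|p-Q_m|\,d\mu_{m,\Gamma}=O\big(d^3\sqrt\ell\,(\sigma^2+N(\Gamma))\big)$.
\end{lemma}

\begin{proof}
We may assume $\Gamma\neq0$. As $|s\xi|\leq2$, we have $\E(|s|^3\mid\xi)\leq2/r$. So by
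\eqref{taylor}, the integral is at most $2d^3r^{-1}\E|T(\xi,\xi,\xi)|$.
With $T_{ijk}:=T(b_i,b_j,b_k)$,
\[
T(\xi,\xi,\xi)=6\sum_{i<j<k}e_ie_je_kT_{ijk}+\sum_ke_k\Big(3\sum_jT_{jjk}-2T_{kkk}\Big).
\]
The products of signs occurring here are orthonormal. Hence, by Lemma \ref{key},
\[
\E|T(\xi,\xi,\xi)|^2\leq8\sum_{i,j,k}|T_{ijk}|^2+18\sum_k\Big|\sum_jT_{jjk}\Big|^2
=O\big(\ell r^2(\sigma^2+N(\Gamma))^2\big).\qedhere
\]
\end{proof}

\section{Sums of squares}

We first show that a shift of the normal distribution can be imitated exactly, on
polynomials of bounded degree, by a polynomial density. Let $g$ be a standard normal variable.

\begin{lemma}\label{kernel}
There is a $C_0\geq1$ such that for all $\theta\geq1$ and $k\in\mathbb N$ there exists a sum
of squares $w\in\R[s]$ of degree at most $C_0(\theta^2+k)$ with
$\E\,w(g)f(g)=\E f(g+\theta)$ for each polynomial $f$ of degree at most $k$.
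\end{lemma}

\begin{proof}
Let $\|f\|_r$ and $\|f\|'_r$ be the $L^r$-norms of $f(g)$ and $f(g+\theta)$.
We use hypercontractivity \cite[Chapter 5]{Jan}: for $r\geq2$, each polynomial $f$ satisfies
$\|f\|_r\leq(r-1)^{\deg(f)/2}\|f\|_2$. The same then holds for $\|\cdot\|'_r$.

Let $\varphi(s):=\exp(\theta s/2-\theta^2/4)$. Then $\E\,\varphi(g)^2f(g)=\E f(g+\theta)$ and
$\|\varphi\|_4=e^{\theta^2/4}$. Moreover,
$\varphi=e^{-\theta^2/8}\sum_j(\theta/2)^jH_j/j!$, where the Hermite polynomial $H_j$ has
$\|H_j\|_2=\sqrt{j!}$. So for any integer $D\geq9\theta^2$, the sum $\varphi_D$ of the terms
with $j\leq D$ satisfies
\[
\|\varphi-\varphi_D\|_4\leq\sum_{j>D}\Big(\frac{3e\theta^2}{4j}\Big)^{j/2}\leq2^{-D}.
\]

Suppose that no sum of squares $w$ of degree at most $2(D+k)$ has the required moments.
These $w$ give a convex cone of linear functions $f\mapsto\E\,w(g)f(g)$. It is closed, as
the $w$ with $\E\,w(g)=1$ form a compact set. So there is an $f$ of degree at most $k$ with
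$\E f(g+\theta)<0$, while $\E\,w(g)f(g)\geq0$ for all these $w$. Scale $f$ so that
$\|f\|'_2=1$. Put $\eta:=3^{-k}$ and $F:=(1-\eta f)^2f$. Then
\[
\E F(g+\theta)\leq-2\eta+\eta^22^{3k/2}\leq-\eta .
\]
By Cauchy--Schwarz, $\|F\|_2\leq e^{\theta^2/4}\|F\|'_4$, which is $e^{O(\theta^2+k)}$ by
H\"older's inequality and hypercontractivity. Taking $w=\varphi_D^2(1-\eta f)^2$ gives
\[
0\leq\E\,\varphi_D(g)^2F(g)\leq-\eta+\|\varphi-\varphi_D\|_4\|\varphi+\varphi_D\|_4\|F\|_2
\leq-3^{-k}+2^{-D}e^{O(\theta^2+k)}.
\]
This is false if $D$ is a large enough constant times $\theta^2+k$.
\end{proof}

In the rest of this section, polynomials in $x$ are regarded as functions on $S$.
A {\em pseudo-expectation of degree $2t$} is a linear function $L$ on the polynomials of
degree at most $2t$, with $L(1)=1$ and with $L(f^2)\geq0$ whenever $\deg f\leq t$.
We apply $L$ entrywise to vectors and matrices. For vectors $u,v$ of polynomials of degree
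at most $t$ we have the Cauchy--Schwarz inequality
$L(\langle u,v\rangle)^2\leq L(|u|^2)L(|v|^2)$.
It implies that $|L(p)|\leq\|p\|$ for homogeneous $p$ (view $T$ as a matrix that is as
square as possible). It also implies
\begin{equation}\label{jensen}
\tr\big(L(Z)^k\big)\leq L(\tr Z^k)
\end{equation}
if $k$ is a power of 2 and $Z$ is a symmetric matrix of polynomials of degree at most $2t/k$.
Indeed, for any unit vector $v$ we have $L(v\tp Z^jv)^2\leq L(v\tp Z^{2j}v)$, and hence
$(v\tp L(Z)v)^k\leq L(v\tp Z^kv)$. Now sum over an orthonormal eigenbasis of $L(Z)$.

\begin{theorem}\label{sos}
There is a constant $C$ such that for all $n$, all $t\geq2$, and each pseudo-expectation $L$
of degree $2t$, there exists a probability measure $\mu$ on $S$ with
\[
\Big|L(p)-\int p\,d\mu\Big|\leq Cd^3\,\frac{\sqrt{\log t}}{t}\,\|p\|
\]
for each $d\leq2t$ and each $d$-homogeneous $p\in\R[x_1,\ldots,x_n]$.
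\end{theorem}

\begin{proof}
The left-hand side is at most $2\|p\|$ for any $\mu$. So we may assume that $t\geq8C_0$, and
we need only consider $d\leq t/2$. Let $h$ be the largest integer with $C_0(4^h+4h)\leq t$,
and define $\sigma$ and $\ell$ as in Section \ref{cubic}. Then
\begin{equation}\label{par}
\sigma^2=O(1/t),\qquad\ell=O(\log t),\qquad2\ell+4\leq t .
\end{equation}

I. {\em The measure $\mu$.}
Let $w$ be given by Lemma \ref{kernel} for $\theta:=1/\sigma$ and $k:=2\ell$. So
$\deg w\leq t$. Let $\gamma$ be the standard Gaussian measure on $\R^n$. For each $x\in S$
and each polynomial $f$ on $\R^n$ of degree at most $2\ell$,
\begin{equation}\label{channel}
\int w(\langle x,y\rangle)\,f(y-x/\sigma)\,d\gamma(y)=\int f\,d\gamma ,
\end{equation}
as one sees by splitting $y$ into its components parallel and orthogonal to $x$.
The case $f=1$ shows that $\pi(y):=L(w(\langle x,y\rangle))$ is a probability density with
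respect to $\gamma$. Being a polynomial, it is positive almost everywhere. Let $\E_y$ denote
expectation with respect to $\pi\,d\gamma$, and define
\[
L_y(f):=L\big(w(\langle x,y\rangle)f\big)/\pi(y),\qquad\LL:=\E_yL_y .
\]
Each $L_y$ is a pseudo-expectation of degree at least $t$. We apply $\LL$ to polynomials in
$x$ whose coefficients depend on $y$ (with at most polynomial growth). It is nonnegative on
squares of degree at most $t$, so it satisfies Cauchy--Schwarz. Put
\[
z:=y-x/\sigma,\quad\hat z:=L_y(z),\quad m:=L_y(x),\quad\delta:=x-m,\quad
\Gamma:=L_y(\delta\delta\tp).
\]
So $\delta=\sigma(\hat z-z)$, $\Gamma\succeq0$, and $|m|^2+\tr\Gamma=1$.
Let $\mu:=\E_y\,\mu_{m,\Gamma}$. We show that $\mu$ has the stated property.

By \eqref{channel} for $f=1$, we have $\LL(p)=L(p)$. As $L_y$ and $\mu_{m,\Gamma}$ agree on
polynomials of degree at most 2, we may assume that $d\geq3$ and $\|p\|=1$, and then
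\begin{equation}\label{split}
L(p)-\int p\,d\mu=\LL(p-Q_m)-\E_y\int(p-Q_m)\,d\mu_{m,\Gamma}.
\end{equation}
By \eqref{par}, it suffices to show that both terms are $O(d^3\sigma^2\sqrt\ell)$.
Applying $L$ to \eqref{channel} and using Lemma \ref{gauss}, we get for each $\alpha$:
\begin{equation}\label{mom}
\LL\big((z\tp Rz)^2\big)\leq3\quad\text{and}\quad\LL\big(\tr X(z)^{2\ell}\big)\leq(8\ell)^\ell .
\end{equation}
Both bounds also hold with $\hat z$ in place of $z$, by \eqref{jensen} and since
$\hat z\tp R\hat z\leq L_y(z\tp Rz)$.

II. {\em The second term of \eqref{split}.}
We have $\Gamma\preceq\sigma^2L_y(zz\tp)$. So by \eqref{jensen},
\[
(\tr R\Gamma)^2\leq\sigma^4L_y\big((z\tp Rz)^2\big)\quad\text{and}\quad
\|X[\Gamma]\|\op^\ell\leq\sigma^{2\ell}L_y\big(\tr X(z)^{2\ell}\big).
\]
As $\ell\geq2$, \eqref{mom} gives $\E_yN(\Gamma)^2\leq(3+64)\sigma^4$. The required bound
follows with Lemma \ref{round}.

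III. {\em The first term of \eqref{split}.}
For polynomials, write $f\preceq f'$ if $f'-f$ is a sum of squares on $S$. Such inequalities
between sums of squares can be multiplied. All sums of squares below have degree at most
$\max\{2d,2\ell+4\}\leq t$.

Consider one $K=K_\alpha$, and let $a:=\delta^\tau$ for $\tau=\sigma$. By \eqref{rep},
\begin{equation}\label{two}
K(\delta,\delta,\delta)=\sigma\,a\tp X(\hat z)a-\sigma\,a\tp X(z)a .
\end{equation}
On $S$ we have $4-|\delta|^2=|x+m|^2+2(1-|m|^2)$, so $|\delta|^2\preceq4$. Since
$|a|^2=\sigma|\delta|^2+\sigma^{-1}\delta\tp R\delta$, this gives
\begin{equation}\label{a}
|a|^2\preceq8/\sigma\quad\text{and}\quad
|a|^2\preceq\sigma\,(4+2z\tp Rz+2\hat z\tp R\hat z).
\end{equation}
Let $Y$ be either $X(z)$ or $X(\hat z)$, and put $\beta_j:=\LL(|a|^2|Y^ja|^2)$. By
\eqref{a} and \eqref{mom},
\[
\beta_0\leq120\,\sigma^2\quad\text{and}\quad
\beta_\ell\leq\LL\big(|a|^4\tr Y^{2\ell}\big)\leq64\,\sigma^{-2}(8\ell)^\ell .
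\]
Cauchy--Schwarz for $a\otimes a$ and $a\otimes Y^{2j}a$ gives
$\beta_j^2\leq\beta_0\beta_{2j}$ for $j\leq\ell/2$. As $\ell$ is a power of 2 and
$\sigma^{-1/\ell}\leq2$, it follows that
\[
\LL\big((a\tp Ya)^2\big)\leq\beta_1\leq\beta_0^{1-1/\ell}\beta_\ell^{1/\ell}=O(\sigma^2\ell).
\]
So $\LL(K(\delta,\delta,\delta)^2)=O(\sigma^4\ell)$ by \eqref{two}. Averaging with the
weights $\omega_\alpha$ gives
\begin{equation}\label{third}
\LL\big(|T(\delta,\delta,\delta)|^2\big)=O(\sigma^4\ell).
\end{equation}
Finally, for $0\leq s\leq1$ we have $1-|m+s\delta|^2=(1-s)(1-|m|^2)+s(1-s)|\delta|^2$ on $S$.
Hence $|m+s\delta|^{2(d-3)}\preceq1$. Now \eqref{taylor}, \eqref{third}, and Cauchy--Schwarz
give $|\LL(p-Q_m)|=O(d^3\sigma^2\sqrt\ell)$.
\end{proof}

\begin{corollary}
Let $p$ be $d$-homogeneous, let $t\geq\max\{2,d/2\}$, and let
$\lambda:=\max p+Cd^3t^{-1}\sqrt{\log t}\,\|p\|$. Then $\lambda-p$ is, on $S$, a sum of squares
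of polynomials of degree at most $t$.
\end{corollary}

\begin{proof}
These sums of squares form a closed convex cone, as those with average 1 on $S$ form a compact
set. If $\lambda-p$ is not in this cone, then some linear function $L$ is nonnegative on the
cone and has $L(\lambda-p)<0$. After adding a small multiple of the average over $S$ and
scaling, $L(1)=1$. Then $L(p)>\lambda$, which contradicts Theorem \ref{sos}.
\end{proof}

The theorem also applies to the separability tests of Doherty, Parrilo, and Spedalieri
\cite{DPS}, in their two-sided form. A density matrix $\rho$ on $\C^k\otimes\C^l$ is
{\em separable} if it is a convex combination of matrices $uu^*\otimes vv^*$ with
$|u|=|v|=1$. Say that $\rho$ {\em passes level $t$} if it is a marginal of a density matrix on
$\mathrm{Sym}^t(\C^k)\otimes\mathrm{Sym}^t(\C^l)$ that stays positive semidefinite under
transposition of any set of its $2t$ tensor factors.

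\begin{corollary}
If $\rho$ passes level $t\geq2$, then its Euclidean distance to the separable matrices is
$O(t^{-1}\sqrt{\log t})$, independently of $k$ and $l$.
\end{corollary}

\begin{proof}
We use the usual translation into moments (cf.\ \cite{FF}). For $i,j\leq t$, let
$L((uu^*)^{\otimes i}\otimes(vv^*)^{\otimes j})$ be the corresponding marginal of the extension.
Let $L$ vanish on the monomials that are not invariant under the phases of $u$ and $v$.
Then $L$ respects $|u|^2=|v|^2=1$. Moreover, $L(|f|^2)\geq0$ if $\deg f\leq t$. To see this,
split $f$ according to the action of the phases, and make each part homogeneous in each of
$u,\bar u,v,\bar v$ with factors $|u|^2$ and $|v|^2$. Each part then contributes a value of the
quadratic form of a partially transposed marginal. So $L$ is a pseudo-expectation of degree
$2t$ in $x:=(u,v)/\sqrt2\in\R^{2k+2l}$.

Let $\rho'$ be the separable matrix nearest to $\rho$, let $M:=\rho-\rho'$, and let
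$p(x):=(u\otimes v)^*M(u\otimes v)$. Then $\|p\|=O(|M|)$. The maximum of $p$ over $|u|=|v|=1$
is $\tr M\rho'$. This is nonnegative, since $\tr M=0$. As $|u||v|\leq1$ on $S$, it equals
$\max p$. Hence
$|M|^2=\tr M\rho-\tr M\rho'=L(p)-\max p=O(t^{-1}\sqrt{\log t}\,|M|)$.
\end{proof}

\section{Finding the low rank approximation}

Theorem \ref{sos} leads to one large semidefinite program. It is faster to guess the noisy
observation, and to solve two small convex programs for each guess.

\begin{theorem}\label{alg}
There is a randomized algorithm that, given $0<\varepsilon<1$ and a $d$-homogeneous
$p\in\R[x_1,\ldots,x_n]$ with $d\geq3$, finds with probability at least $2/3$ an $x\in S$ with
$p(x)\geq\max p-\varepsilon\|p\|$. It takes time
$n^{O(d)}2^{O(\kappa\sqrt{\log\kappa})}$, where $\kappa:=d^3/\varepsilon$.
\end{theorem}

\begin{proof}
We may assume $\|p\|=1$. Let $h,\sigma,\ell,N$ be as in Section \ref{cubic}, with $h$ to be
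chosen below, and put $\eta:=d^3\sigma^2\sqrt\ell$. The function $\nu(c):=N(cc\tp)^{1/2}$ is a
seminorm on $\R^n$, since its fourth power is a sum of fourth powers of seminorms.
A {\em trial} consists of three steps.
\begin{itemize}
\item[(i)] Draw a standard Gaussian vector $z$. Find $m_0$ with $|m_0|\leq1$ and
$\nu(m_0-\sigma z)\leq4\sigma$. If there is none, end the trial.
\item[(ii)] Maximize $p(m_0)+\langle\nabla p(m_0),b\rangle+\frac12\tr(\nabla^2p(m_0)B)$
over all $b$ and $B$ with
\[
B\succeq bb\tp,\qquad|m_0|^2+2\langle m_0,b\rangle+\tr B=1,\qquad N(B)\leq64\sigma^2 .
\]
\item[(iii)] Put $m:=m_0+b$ and $\Gamma:=B-bb\tp$. Draw $x$ from $\mu_{m,\Gamma}$.
\end{itemize}

Let $x^*$ maximize $p$ on $S$, and call $z$ {\em good} if $\nu(x^*-\sigma z)\leq4\sigma$.
By Lemma \ref{gauss}, $\E\,\nu(z)^4\leq67$. So the symmetric set $A:=\{z\mid\nu(z)\leq4\}$ has
Gaussian measure at least $1/2$. For any vector $v$,
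\[
\gamma(A+v)=e^{-|v|^2/2}\int_A\cosh\langle v,z\rangle\,d\gamma(z)\geq e^{-|v|^2/2}\gamma(A).
\]
Hence $z$ is good with probability at least $\frac12e^{-1/(2\sigma^2)}$.

Let $z$ be good. Then (i) succeeds, as $x^*$ is a candidate for $m_0$. The vector
$c:=x^*-m_0$ has $\nu(c)\leq8\sigma$. So $(c,cc\tp)$ is feasible in (ii), with value
$Q_{m_0}(x^*)$. By \eqref{taylor} and Lemma \ref{key} for $cc\tp$, this value is at least
$\max p-O(\eta)$. For the $x$ drawn in (iii), $x-m_0$ has mean $b$ and second moment matrix $B$.
So $\tr B\leq4$, and the optimum in (ii) equals $\E\,Q_{m_0}(x)$. Thus
\[
\E\,Q_{m_0}(x)\geq\max p-O(\eta).
\]
Next,
\[
\E\,Q_m(x)-\E\,Q_{m_0}(x)=p(m)-Q_{m_0}(m)+
\tfrac12\tr\big((\nabla^2p(m)-\nabla^2p(m_0))\Gamma\big).
\]
Write $\Gamma=\sum_jb_jb_j\tp$. As the segment from $m_0$ to $m$ lies in the unit ball, the
right-hand side has absolute value at most
$d^3|T(b,b,b)|+d^3|\sum_jT(b_j,b_j,b)|$. This is $O(\eta)$, by Lemma \ref{key} for
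$B=bb\tp+\sum_jb_jb_j\tp$. Finally, $N(\Gamma)\leq N(B)$, so Lemma \ref{round} gives
$\E|p(x)-Q_m(x)|=O(\eta)$. Altogether, $\E\,p(x)\geq\max p-C_1\eta$ for some constant $C_1$.

Choose the least $h$ with $C_1\eta\leq\varepsilon/4$. Then
$\sigma^{-2}=O(\kappa\sqrt{\log\kappa})$. Steps (i) and (ii) are bounded convex programs of
size polynomial in $n^d$ and $h$. The ellipsoid method solves them in polynomial time, up to an
exponentially small error in the objective and the constraints. Since $N(B)$ is at most twice
the trace norm of $B$, we can rescale $m$ and $\Gamma$ to restore $|m|^2+\tr\Gamma=1$, and lose
less than $\varepsilon/4$ in the estimates above.

As $p(x)\leq\max p$ always, Markov's inequality shows that a trial with good $z$ gives
$p(x)\geq\max p-\varepsilon$ with probability at least $1/2$. So it suffices to make
$O(e^{1/(2\sigma^2)})$ trials and to keep the best $x$.
\end{proof}

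\begin{corollary}
Fix $d\geq3$. Given $k\geq2$ and a $d$-homogeneous $p\in\R[x_1,\ldots,x_n]$, one can find, with
probability at least $2/3$, a linear combination $q$ of at most $k$ $d$-th powers of linear
functions with $\|p-q\|\op\leq2\|p\|/\sqrt k$. This takes time
$n^{O(1)}2^{O(\sqrt{k\log k})}$, with constants depending on $d$.
\end{corollary}

\begin{proof}
Let $\varepsilon:=1/\sqrt k$, and start with $q:=0$. Apply Theorem \ref{alg} to $f:=p-q$ and to
$-f$, each $O(\log k)$ times. With probability at least $1-1/(3k)$, this gives a $u\in S$ with
$|f(u)|\geq\|f\|\op-\varepsilon\|f\|$. If $|f(u)|>\varepsilon\|p\|$, add
$f(u)\langle u,x\rangle^d$ to $q$ and repeat. This decreases $\|f\|^2$ by $f(u)^2$, so it
happens fewer than $k$ times. At the end, $\|f\|\op\leq2\varepsilon\|p\|$.
\end{proof}

\section{Lower bounds}\label{lower}

The rate $t^{-2}$ of \cite{FF} for fixed $n$ does not persist when $n$ is free.
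To show this, we move problems from the cube to the sphere.

Let $f$ be a sum of monomials of degree 4 with coefficients $\pm1$, each variable occurring in at
most $\Delta$ of them. Let $M$ be the maximum of $f$ on $\{\pm1\}^n$. For $\Lambda>\Delta$ put
$p:=f-\Lambda\sum_ix_i^4$. Then $\|p\|=O(\Lambda\sqrt n)$, and
\begin{equation}\label{cube}
M\leq n^2\max p+\Lambda n\leq M+\frac{\Delta^2}{\Lambda-\Delta}\,n .
\end{equation}
Indeed, let $x\in S$, $y:=\sqrt n\,x$, and $v_i:=y_i^2-1$. Then
$n^2p(x)+\Lambda n=f(y)-\Lambda\sum_iv_i^2$, which gives the first inequality.
The absolute value of a monomial lies between the least and the largest $y_i^4$ among its
variables, and $|y_i^4-1|\leq2|v_i|+v_i^2$. Comparing $y$ with its sign vector therefore gives
$f(y)\leq M+\Delta\sum_i(2|v_i|+v_i^2)$. Maximizing over each $v_i$ gives the second inequality.

\begin{theorem}
There is a $c>0$ such that for each $t\geq2$ there exist a nonzero $4$-homogeneous polynomial $p$
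and a pseudo-expectation $L$ of degree $2t$ with $L(p)\geq\max p+c\,t^{-3/2}\|p\|$.
\end{theorem}

\begin{proof}
Take $Dn$ random equations $y_iy_jy_ky_l=\pm1$, where $D$ is a large constant. With probability
tending to 1, no vector in $\{\pm1\}^n$ satisfies more than $0.6Dn$ of them.
Grigoriev \cite{Gri} and Schoenebeck \cite{Scho} showed that, also with probability tending to 1,
there is a linear function $L'$ on the polynomials of degree at most $\beta n$ on $\{\pm1\}^n$
that has $L'(1)=1$, is nonnegative on squares, and maps each left-hand side to its right-hand
side. Here $\beta>0$ depends only on $D$.

Discard the equations containing a variable that occurs more than $\Delta$ times. If $\Delta$ is a
large constant, then with probability at least $1/2$ at most $0.1Dn$ equations are discarded.
Let $f$ be the sum, over the remaining equations, of the product of the two sides. Then
$L'(f)\geq0.9Dn$ and $M\leq0.3Dn$.

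Choose $\Lambda$ with $\Delta^2/(\Lambda-\Delta)=0.1D$, and define $p$ as above. Substituting
$x=y/\sqrt n$ turns $L'$ into a pseudo-expectation $L$ on $S$ with
$n^2L(p)+\Lambda n=L'(f)$. So $L(p)-\max p\geq D/(2n)$ by \eqref{cube}, while
$\|p\|=O(\sqrt n)$. Now take for $n$ a large constant times $t$.
\end{proof}

Inequality \eqref{cube} also bounds the running time from below. For a graph of bounded degree,
take $f:=-\sum x_ix_j^3$, summed over its edges $ij$. Then solving \eqref{prob} with
$\varepsilon$ a small constant times $n^{-3/2}$ gives the maximum cut up to a small constant times
$n$. By the PCP theorem of quasilinear size \cite{Din}, this takes time $2^{n^{1-o(1)}}$ under the
exponential time hypothesis for randomized algorithms. So under that hypothesis, the exponent
in Theorem \ref{alg} cannot be lowered to $\varepsilon^{-a}$ for any $a<2/3$.

We expect that the upper bounds are the true ones, up to the logarithm. A cubic with a standard
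Gaussian tensor has $\|p\|$ of order $n^{3/2}$ and $\|p\|\op$ of order $n^{1/2}$. So solving
\eqref{prob} with $\varepsilon=1/n$ detects whether a term $\lambda\sqrt n\,\langle u,x\rangle^3$
has been added, where $u\in S$ and $\lambda$ is a large constant. The low-degree calculation of
Kunisky, Wein, and Bandeira \cite{KWB} predicts that this takes time $2^{n^{1-o(1)}}$.
This is evidence only, and closing the gap between $t^{-1}$ and $t^{-3/2}$ remains open.

\end{document}
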